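# From $\alpha^k$ to $\alpha^{k^2}$: Sharp Convergence Exponents for Diagonalization-Based Parallel-in-Time Iterations at Fixed Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block $\alpha$-circulant iteration treats $N$ time levels by $N$ independent shifted solves, using a diagonalization with condition number about $1/\alpha$. Wu, Zhou and Zhou showed that it contracts by $\alpha/(1-\alpha)$ for every stable one-step method. We determine how much faster one can converge, in exact arithmetic, at the same conditioning and with the same number of solves. First, if $N=wL$ with $w,L\ge2$, we construct a preconditioner of the same Kronecker form, with condition number at most $(1+O_w(\alpha))/\alpha$, that contracts by $\alpha^w/(1-\alpha^w)$ after $w-1$ initial iterations. As $\alpha\to0$, this factor is optimal, including the constant, among modifications of the time-stepping matrix of rank at most $w-1$. Second, we construct $k$ sweeps with time-truncated transforms, each with $N$ solves and condition number at most $1/\alpha$, that together reduce the error by $\alpha^{k^2}/(1-\alpha^{k^2})$. For stable multistep methods this bound is multiplied once by the stability constant. Finally, we prove a matching lower bound for sweeps that must work for all stable one-step problems. With $M\ge N/k$ solves per sweep, $k$ a proper divisor of $N$, and condition number $\kappa\to\infty$, the best worst-case error has exact order $\kappa^{-k^2M/(N-k)}$.

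## 1. Introduction

Consider the linear evolutionary problem
$$
y'+Ay=g,\qquad y(0)=y_0, \tag{1.1}
$$
where the spectrum of $A$ lies in the closed right half-plane. Semi-discrete diffusion, wave and Schrödinger equations all have this form. A one-step method with constant step size gives a recurrence $y_n=Ry_{n-1}+b_n$, where $R$ is the stability function evaluated at $\Delta tA$. After absorbing $Ry_0$ into $b_1$, the $N$ steps form the *all-at-once* system
$$
\mathcal K\mathbf u=\mathbf b,\qquad \mathcal K=I-B\otimes R. \tag{1.2}
$$
Here $B=B_N$, and $B_n$ denotes the $n\times n$ matrix with ones on the first subdiagonal and zeros elsewhere.

Parallel-in-time methods based on diagonalization go back to Maday and Rønquist [12]; see [9] for a survey. Their iterative versions [1, 8, 13] precondition (1.2) by $I-C\otimes R$, where $C=V\Lambda V^{-1}$ is diagonalizable. This is an instance of
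$$
\mathbf u^{l}=\mathbf u^{l-1}+(Y_l\otimes I)(I-\Lambda_l\otimes R)^{-1}(X_l\otimes I)(\mathbf b-\mathcal K\mathbf u^{l-1}), \tag{1.3}
$$
with $X_l\in\mathbb C^{M\times N}$, $Y_l\in\mathbb C^{N\times M}$ and $\Lambda_l$ diagonal. We call (1.3) a *sweep*. It requires $M$ independent shifted solves, and we call $\|X_l\|_2\|Y_l\|_2$ its *condition number*. For a fixed preconditioner we have $M=N$, $Y_l=V$ and $X_l=V^{-1}$, so this number is $\operatorname{cond}_2(V)$.

The standard choice is the $\alpha$-circulant matrix $C(\alpha)=B+\alpha e_1e_N^\top$. Wu, Zhou and Zhou [15] proved that stability of the integrator alone then gives the contraction factor $\alpha/(1-\alpha)$, and $c\alpha/(1-c\alpha)$ for multistep methods. Since $\operatorname{cond}_2(V)=\alpha^{-(N-1)/N}$, roundoff limits how small $\alpha$ can be. This leads to the question studied here: *for a given condition number and a given number of solves, how fast can (1.3) converge if only stability is known?*

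Existing results suggest that $k$ sweeps give order $\alpha^k$ at best. Kressner, Massei and Zhu [11] combine $k$ circulant solves whose parameters are scaled roots of unity, which gains one power of $\alpha$ for every $N$ shifted solves. Čaklović, Speck and Frank [4] adapt $\alpha$ during the iteration, within the same trade-off. The Krylov corrections in [7, 11] can be faster, at rates that depend on $A$. In the other direction, Banks, Kulkarni, Mukherjee and Srivastava [2, Proposition 4.1] showed that, for fixed $N$ and small $\alpha$, every perturbation of $B$ of norm at most $\alpha$ has eigenvector condition number at least $c_N\alpha^{-(N-1)/N}$. We know of no bound, uniform over stable problems, whose exponent grows faster than linearly in $k$ at fixed conditioning.

Such bounds do exist, because the first sweeps need not contract. Let $\mathbf{err}^k=\mathbf u^k-\mathbf u$, and let $\|\cdot\|_*$ be the maximum norm in an eigenbasis of $A$. For $N=wL$ with $w,L\ge2$ and $\alpha\le1/2$, we construct a fixed matrix $C$ with $\operatorname{cond}_2(V)\le(1+c_w\alpha)/\alpha$ such that (Theorem 2.2)
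$$
\|\mathbf{err}^{k+1}\|_*\le\frac{\alpha^w}{1-\alpha^w}\|\mathbf{err}^{k}\|_*,\qquad k\ge w-1. \tag{1.4}
$$
The difference $C-B$ is not small, but its rank is at most $w-1$. For that rank, the factor is asymptotically optimal as $\alpha\to0$ (Theorem 2.3). In particular, a different rank-one modification of $B$ already replaces $\alpha$ by $\alpha^2$.

If the sweeps may vary, then $k$ sweeps with $M=N$ and condition number at most $1/\alpha$ achieve (Theorem 3.1)
$$
\|\mathbf{err}^{k}\|_*\le\frac{\alpha^{k^2}}{1-\alpha^{k^2}}\|\mathbf{err}^{0}\|_*. \tag{1.5}
$$
Theorem 4.1 gives a lower bound for arbitrary sweeps chosen independently of $R$. When $k$ is a proper divisor of $N$ and $M\ge N/k$, the two bounds have exactly the same exponent in the condition number (Corollary 4.5).

Section 2 treats fixed preconditioners. Section 3 proves (1.5) and its multistep version, and Section 4 proves the lower bounds for arbitrary sweeps. Section 5 discusses limitations and open questions.

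## 2. Convergence with a fixed preconditioner

We use the stability hypothesis of [15].

**Assumption 1.** The matrix $A$ is diagonalizable, with eigenvector matrix $U$, and every eigenvalue $z$ of $R$ satisfies $|z|\le1$.

Set $\|\mathbf x\|_*=\|(I\otimes U^{-1})\mathbf x\|_\infty$. In these coordinates the iteration splits into scalar problems, with matrices
$$
K(z)=I-zB,\qquad P(z)=I-zC,\qquad T(z)=I-P(z)^{-1}K(z)=zP(z)^{-1}(B-C).
$$
The trapezoidal rule alone produces every $z\ne-1$ in the closed unit disc, so worst cases are taken over $|z|\le1$. Invertibility of $P(z)$ on this disc is equivalent to $\rho(C)<1$, where $\rho$ denotes the spectral radius.

We split the time levels into $w$ windows and replace the corner entry $\alpha$ by a $w\times w$ matrix. The next lemma supplies this matrix. Its proof adapts the diagonal-by-diagonal construction of determinantal representations due to Plestenjak [14].

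**Lemma 2.1.** *Let $w\ge2$ and $\omega=e^{2\pi\mathrm i/w}$. There is an upper triangular matrix $G$ with diagonal $\omega,\omega^2,\dots,\omega^w$ such that*
$$
\det(\lambda I-sB_w-tG)=\lambda^w-t(s+t)^{w-1}.
$$

*Proof.* The matrix $\lambda I-sB_w-tG$ is upper Hessenberg. Its determinant is therefore a sum over partitions of $\{1,\dots,w\}$ into intervals. A singleton $\{i\}$ contributes the factor $\lambda-t\omega^i$, and an interval $[i,i+j]$ with $j\ge1$ contributes $-ts^jG_{i,i+j}$.

The coefficient of $s^0$ is $\lambda^w-t^w$, as required. For $1\le j\le w-1$, the coefficient of $s^j$ is
$$
-t\Big(\sum_{i=1}^{w-j}G_{i,i+j}\,p_{ij}(\lambda,t)+q_j(\lambda,t)\Big),\qquad p_{ij}=\prod_{n\notin[i,i+j]}(\lambda-t\omega^n).
$$
Here $q_j$ is a form of degree $w-j-1$ that involves only the first $j-1$ superdiagonals of $G$. We have $p_{ij}(\omega^n,1)=0$ for $n<i$, and $p_{ij}(\omega^i,1)\ne0$. Thus $p_{1j},\dots,p_{w-j,j}$ are a basis of the forms of degree $w-j-1$. For $j=1,2,\dots$ in turn, we can therefore choose the $j$th superdiagonal so that the bracket equals $\binom{w-1}{j}t^{w-1-j}$. ∎

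Let $N=wL$. For a $w\times w$ matrix $Z$, put
$$
C[Z]=I_w\otimes B_L+Z\otimes e_1e_L^\top ,
$$
so that $B=C[B_w]$. With $D=\operatorname{diag}(\alpha,\alpha^2,\dots,\alpha^w)$, we define
$$
\Gamma=\alpha D^{-1}GD,\qquad C=C[\Gamma]. \tag{2.1}
$$
Since $B_w=\alpha D^{-1}B_wD$, Lemma 2.1 gives
$$
\det(\lambda I-sB_w-t\Gamma)=\lambda^w-\alpha^wt(s+t)^{w-1}. \tag{2.2}
$$

**Theorem 2.2.** *Let $N=wL$ with $w,L\ge2$, and let $0<\alpha\le1/2$. The matrix (2.1) has a diagonalization $C=V\Lambda V^{-1}$, and*
$$
\rho(C)=\alpha^{1/L},\qquad \operatorname{rank}(C-B)\le w-1,\qquad \operatorname{cond}_2(V)\le(1+c_w\alpha)\,\alpha^{-(L-1)/L},
$$
*where $c_w$ depends only on $w$. Under Assumption 1, the iteration with preconditioner $I-C\otimes R$ satisfies $\|\mathbf{err}^{k+1}\|_*\le(1+c_w\alpha)\|\mathbf{err}^k\|_*$ for all $k\ge0$, and it satisfies (1.4) for $k\ge w-1$.*

*Proof.* We begin with the diagonalization. The matrix $G$ has a unit upper triangular eigenvector matrix $S_0$. Then $S=D^{-1}S_0D$ diagonalizes $\Gamma$, and $S^{\pm1}=I+O_w(\alpha)$. Conjugation by $S\otimes I_L$ turns $C$ into a block diagonal matrix whose blocks are the $\alpha\omega^j$-circulant matrices of size $L$. The $j$th block has eigenvector matrix $\operatorname{diag}(1,\lambda_j^{-1},\dots,\lambda_j^{1-L})F$, where $\lambda_j^L=\alpha\omega^j$ and $F$ is the unitary Fourier matrix. This proves the claims on $\rho(C)$ and $V$. Taking $(\lambda,s,t)=(0,-1,1)$ in (2.2) shows that $\Gamma-B_w$ is singular, which proves the rank bound.

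Next let $x'=T(z)x$, and let $\hat x\in\mathbb C^w$ collect the last entry of $x$ in each window. The equation $P(z)x'=z(B-C)x$ says that the $n$th entry of $x'$ in window $j$ is $z^ng_j$, where
$$
g=(I-z^L\Gamma)^{-1}(B_w-\Gamma)\hat x .
$$
The matrix $\Gamma=O_w(\alpha)$ is triangular, with diagonal entries of modulus at most $1/2$. Hence $\|T(z)\|_\infty\le1+c_w\alpha$ for $|z|\le1$.

It remains to prove (1.4). Triangularizing $Z$ shows that $\det(I-zC[Z])=\det(I-z^LZ)$. If $s+t=1$, then $sB+tC=C[sB_w+t\Gamma]$, so (2.2) yields
$$
\det\big(I-z(sB+tC)\big)=1-t\alpha^wz^N .
$$
For $s=1/\lambda$ and $t=1-s$ we have $P(z)(\lambda I-T(z))=\lambda(I-z(sB+tC))$. Therefore
$$
\det(\lambda I-T(z))=\lambda^{N-1}(\lambda-\lambda_*),\qquad \lambda_*=-\frac{\alpha^wz^N}{1-\alpha^wz^N}.
$$
As $T(0)=0$, we may assume $z\ne0$. Then $\lambda_*\neq0$ is a simple eigenvalue and $\operatorname{rank}T(z)\le w-1$. On its generalized kernel, $T(z)$ is thus nilpotent of rank at most $w-2$, so its $(w-1)$st power vanishes there. It follows that $T(z)^w=\lambda_*T(z)^{w-1}$, which gives (1.4). ∎

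The following lower bound requires no Toeplitz or window structure.

**Theorem 2.3.** *Let $N=wL$ with $w,L\ge2$. Let $C=V\Lambda V^{-1}$ be any diagonalizable matrix with $\rho(C)<1$ and $\operatorname{rank}(C-B)\le w-1$. Then*
$$
\max_{|z|\le1}\rho(T(z))\ \ge\ \rho(C)^N\ \ge\ \operatorname{cond}_2(V)^{-wL/(L-1)} .
$$
*In particular, if $\operatorname{cond}_2(V)\le\alpha^{-(L-1)/L}$, then the worst-case asymptotic convergence factor is at least $\alpha^w$.*

*Proof.* For the first inequality we use the argument behind the Schwarz lemma for the spectral radius; compare Bharali [3, Theorem 1.5]. We may assume that the maximum is less than one. Choose $\tau$ strictly between the maximum and one, and put $C_s=C+s(B-C)$. The matrix
$$
I-zC_s=P(z)(I-sT(z))
$$
is invertible for $|z|\le1$ and $|s|\le1/\tau$. Hence $\rho(C_s)<1$ for these $s$. Since $C_1^N=B^N=0$, the function
$$
H(s)=\frac{1-\tau^2s}{\tau(s-1)}\,C_s^N
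$$
is a matrix polynomial. On $|s|=1/\tau$ the scalar factor has modulus one, so $|\operatorname{tr}H(s)^j|\le N$ for every $j\ge1$. By the maximum principle, the same holds at $s=0$. This forces $\rho(H(0))\le1$, that is, $\rho(C)^N\le\tau$. Letting $\tau$ decrease proves the first inequality.

For the second, telescoping gives
$$
\operatorname{rank}(C^{L-1}-B^{L-1})\le(L-1)(w-1)<N-L+1 .
$$
The matrix $B^{L-1}$ is an isometry on a subspace of dimension $N-L+1$, and it must agree with $C^{L-1}$ on some unit vector in that subspace. Thus $1\le\|C^{L-1}\|_2\le\operatorname{cond}_2(V)\rho(C)^{L-1}$. ∎

**Remark 2.1.** Fix $w$, and impose $\operatorname{rank}(C-B)\le w-1$ and $\operatorname{cond}_2(V)\le\kappa$. By the two theorems, the best worst-case asymptotic factor is
$$
(1+o(1))\,\kappa^{-wL/(L-1)}\qquad(\kappa\to\infty),
$$
uniformly in $L\ge2$. For a prescribed number $k\ge2$ of iterations, the choice $w=\lceil(k+1)/2\rceil$ in Theorem 2.2 reduces the error by $(1+O_k(\alpha))\alpha^{\lfloor(k+1)^2/4\rfloor}$.

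To illustrate, let $w=2$. Direct expansion shows that (2.2) also holds for the real symmetric matrix
$$
\Gamma=\alpha\begin{bmatrix}\sqrt{1-\alpha^2}&\alpha\\ \alpha&-\sqrt{1-\alpha^2}\end{bmatrix}.
$$
The proof of Theorem 2.2 then gives (1.4), and $S$ can be taken orthogonal. Hence $\operatorname{cond}_2(V)=\alpha^{-(L-1)/L}$, slightly less than for $C(\alpha)$. The matrix $C[\Gamma]$ differs from $B$ in four entries, and the difference has rank one. For $\alpha=0.1$, the bound $1/9$ of [15] becomes $1/99$ from the second iteration on.

## 3. Convergence of windowed sweeps for one-step and multistep methods

We now let the sweeps vary, and we treat both types of integrator together. In each eigendirection of $A$, the all-at-once matrix is $p(B)$ for a polynomial $p(\zeta)=\sum_{j=0}^qp_j\zeta^j$. A one-step method has $p(\zeta)=1-z\zeta$. For a linear $q$-step method, the $p_j$ are affine functions of the eigenvalue of $\Delta tA$. A shifted solve with node $\lambda$ is a division by $p(\lambda)$.

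**Assumption 2.** The matrix $A$ is diagonalizable, and there is a constant $c_{\rm st}\ge1$ with the following property. In each eigendirection, $p_0\ne0$, and every solution of $\sum_jp_j\xi_{n-j}=0$, $n>q$, satisfies $\sup_{n\ge1}|\xi_n|\le c_{\rm st}\max_{1\le n\le q}|\xi_n|$.

This is the stability estimate used in [15, Section 3]. It implies that $p$ has no zeros in $|\zeta|<1$. Under Assumption 1 it holds with $q=c_{\rm st}=1$.

Fix $k$ with $N\ge kq$, and put $L=\lceil N/k\rceil$ and $m_l=\lfloor lN/k\rfloor$. The windows $(m_{l-1},m_l]$ have lengths between $q$ and $L$. For $M\ge L$ and $0<\alpha<1$, define
$$
\eta=\alpha^{k/N},\qquad \beta=\eta^M,\qquad \beta_l=\beta e^{2\pi\mathrm il/k},\qquad \varepsilon=\beta^k=\alpha^{k^2M/N},
$$
and
$$
\pi_l(\zeta)=\prod_{j=1}^l(1-\beta_j\zeta^{-M}),\qquad\text{so that}\quad \pi_0=1,\quad \pi_k=1-\varepsilon\zeta^{-kM}.
$$
We identify a vector $f$ with the polynomial $\sum_{n=1}^Nf_n\zeta^n$. We write $[\,\cdot\,]_{>m}$ for the part of a series with exponents greater than $m$, and we expand $1/\pi_l$ in powers of $\zeta^{-1}$.

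For $l=1,\dots,k$, sweep $l$ acts on the current residual $f$ as follows.

* **Step (a).** Form $s_l=[f/\pi_{l-1}]_{>m_{l-1}}$ and evaluate it at the $M$ roots $\lambda_a$ of $\lambda^M=\beta_l$.
* **Step (b).** Solve the $M$ independent problems $p(\lambda_a)x_l(\lambda_a)=s_l(\lambda_a)$.
* **Step (c).** Interpolate these values by a Laurent polynomial $x_l$ with exponents in $(m_l-M,m_l]$, and set $u^l=u^{l-1}+[\pi_{l-1}x_l]_{>0}$.

Steps (a) and (c) define matrices $X_l$ and $Y_l$ that do not depend on $A$. Evaluation and interpolation are scaled Fourier transforms.

Distributing the poles of a rational function over sequential stages to limit cancellation is the idea of the incomplete partial fractions of Calvetti, Gallopoulos and Reichel [5]. Here the truncations make it work for all time levels and all right-hand sides at once.

**Theorem 3.1.** *Let $N\ge kq$, $M\ge\lceil N/k\rceil$ and $0<\alpha<1$. Under Assumption 2, the $k$ sweeps above satisfy*
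$$
\|\mathbf{err}^k\|_*\le\frac{c_{\rm st}\,\varepsilon}{1-\varepsilon}\|\mathbf{err}^0\|_*,\qquad \varepsilon=\alpha^{k^2M/N}, \tag{3.1}
$$
*and*
$$
\|X_l\|_2\|Y_l\|_2\le\gamma\,\eta^{1-L}\le\frac{\gamma}{\alpha},\qquad \gamma=\Big(\frac{1+\beta}{1-\beta}\Big)^k. \tag{3.2}
$$
*If $M\ge N$, the factor $\gamma$ can be omitted from (3.2).*

*Proof.* We work in one eigendirection. By linearity we may take $u^0=0$, so that the initial error has norm $\|u\|_\infty$. Put $v_l=\sum_{j\le l}\pi_{j-1}x_j$. Its exponents are at most $m_l$, and $u^l=[v_l]_{>0}$. We claim that
$$
b-pv_l=\pi_lg_l,\qquad l=0,\dots,k, \tag{3.3}
$$
where $g_l=s_{l+1}$ for $l<k$, and $g_k$ has exponents in $(N,N+q]$.

For $l=0$ this is clear. If it holds for $l-1$, then $b-pv_l=\pi_{l-1}(s_l-px_l)$. The Laurent polynomial $s_l-px_l$ has exponents in $(m_l-M,\max\{N,m_l+q\}]$, and it vanishes at all roots of $\lambda^M=\beta_l$. It therefore equals $(1-\beta_l\zeta^{-M})g_l$, where $g_l$ has exponents in $(m_l,\max\{N,m_l+q\}]$.

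If $l<k$, then $m_l+q\le N$, and the new residual is $b-p[v_l]_{>0}$. It differs from $\pi_lg_l$ only in exponents at most $q\le m_l$. Division by $\pi_l$ does not raise exponents, so Step (a) returns $s_{l+1}=g_l$. This proves the claim.

Now expand $y=b/p$ and $\xi=g_k/p$ in increasing powers of $\zeta$. We have $y_n=u_n$ and $\xi_n=0$ for $1\le n\le N$. By Assumption 2, the sequence $\xi_n$ is bounded and $\sup_n|y_n|\le c_{\rm st}\|u\|_\infty$. For $l=k$, (3.3) reads
$$
v_k=y-\xi+\varepsilon\zeta^{-kM}\xi .
$$
The coefficients with $n>N$ give $\xi_n=y_n+\varepsilon\xi_{n+kM}$, so $\sup_n|\xi_n|\le c_{\rm st}\|u\|_\infty/(1-\varepsilon)$. The coefficients with $1\le n\le N$ give $u^k_n-u_n=\varepsilon\xi_{n+kM}$. This proves (3.1).

For (3.2), write $m=m_{l-1}$. The coefficient sequences of $\pi_{l-1}$ and $1/\pi_{l-1}$ have $\ell^1$ norms at most $(1+\beta)^{l-1}$ and $(1-\beta)^{1-l}$, respectively. By the discrete Parseval identity,
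$$
\frac1M\sum_a|s_l(\lambda_a)|^2=\sum_{n=m+1}^{m+M}\eta^{2n}\Big|\sum_{j\ge0}\beta_l^j(s_l)_{n+jM}\Big|^2\le\frac{\eta^{2(m+1)}}{(1-\beta)^2}\|s_l\|_2^2 .
$$
In the same way, $\frac1M\sum_a|x_l(\lambda_a)|^2\ge\eta^{2m_l}\|x_l\|_2^2$. Hence
$$
\|X_l\|_2\le\sqrt M\,\eta^{m+1}(1-\beta)^{-l},\qquad \|Y_l\|_2\le\frac{\eta^{-m_l}(1+\beta)^{l-1}}{\sqrt M}.
$$
Since $m_l-m-1\le L-1<N/k$, we obtain (3.2). If $M\ge N$, then only $j=0$ occurs in the inner sum, and the truncations discard all terms produced by the nonconstant parts of $\pi_{l-1}^{\pm1}$. The factors $1\pm\beta$ then disappear. ∎

**Remark 3.1.** For $M=N$, sweep $l$ is simple to describe. It sets the residual to zero before window $l$, applies the usual circulant preconditioner with parameter $\alpha^ke^{2\pi\mathrm il/k}$, and discards the result after window $l$. For a one-step method with $\alpha=0.1$ and $k=3$, the bound (3.1) is about $10^{-9}$, against $9^{-3}\approx1.4\times10^{-3}$ in [15]. At the other extreme, $M=N/k$ gives order $\alpha^k$ with only $N$ shifted solves in total.

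## 4. Lower bounds for arbitrary sweeps

We return to one-step methods. Consider any $k$ sweeps (1.3) whose matrices do not depend on $z$ and satisfy $\rho(\Lambda_l)<1$. Put
$$
Q_l(z)=Y_l(I-z\Lambda_l)^{-1}X_l,\qquad T_l(z)=I-Q_l(z)K(z),\qquad E_k=\max_{|z|\le1}\|T_k(z)\cdots T_1(z)\|_\infty .
$$

We need two further quantities. The *defect* of a sweep is $\operatorname{rank}(\Lambda_lX_l-X_lB)$. It is at most $N$, and for a preconditioner $I-C\otimes R$ it equals $\operatorname{rank}(C-B)$.

For the second quantity, note that the $n$th entry of the update produced by the residual $K(z)y$ is $\sum_at_a(z)$, where
$$
t_a(z)=(Y_l)_{na}\,\frac{(X_lK(z)y)_a}{1-z\lambda_a}
$$
and the $\lambda_a$ are the diagonal entries of $\Lambda_l$. The sweep has *sensitivity* at most $\sigma$ if
$$
\Big|\sum_at_a(z)\Big|\le\sigma,\qquad \Big(\sum_a|t_a(z)|^2\Big)^{1/2}\le\sigma
$$
for all $n$, all $|z|\le1$ and all $\|y\|_\infty\le1$. The second expression is the root-mean-square amplification of uncorrelated relative errors in the shifted solves.

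**Theorem 4.1.** *There is an absolute constant $c\ge1$ with the following property. Let $1\le k<N$, $\mu=M/(N-k)$ and $\kappa,\nu,\sigma\ge1$.*

*(a) If every sweep has condition number at most $\kappa$ and defect at most $\nu$, then*
$$
E_k\ge\tfrac12\,(c\nu\kappa)^{-k^2\mu}.
$$

*(b) If every sweep has sensitivity at most $\sigma$, then, regardless of the defects,*
$$
E_k\ge\tfrac12\,\big(c\sigma(1+k\mu/\delta)\big)^{-k^2\mu/(1-\delta)}\qquad\text{for all }0<\delta<1 .
$$

Part (a) applies to all sweeps if we take $\nu=N$. Part (b) avoids the resulting factor $N$ by measuring the amplification directly.

The proof runs the algorithm at *unstable* values $|z|>1$. There the exact solution grows like $|z|^{N-1}$, whereas $k$ sweeps can produce only limited growth. A rational function with at most $kM$ poles cannot pass too quickly from high accuracy to complete failure, and this bounds its accuracy on the unit circle.

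We write $|\cdot|$ for Euclidean norms, and
$$
\|h\|_{p,r}=\Big(\frac1{2\pi}\int_0^{2\pi}|h(re^{\mathrm i\theta})|^p\,d\theta\Big)^{1/p}.
$$
The first lemma below is a form of Kolmogorov's inequality [6, Chapter 4]. The second is a length–area estimate in the spirit of Gonchar's lower bound for Zolotarev numbers [10].

**Lemma 4.2.** *There is an absolute constant $c_0$ such that, for every $r>0$ and every finite family of complex numbers $\lambda_a$ and complex vectors $v_a$,*
$$
\Big\|\sum_a\frac{v_a}{1-z\lambda_a}\Big\|_{1/2,r}\le c_0\sum_a|v_a| .
$$

*Proof.* By scaling and Fatou's lemma, we may assume $r=1$ and $|\lambda_a|\ne1$. Suppose first that the $v_a$ are positive numbers and all $|\lambda_a|<1$. The sum $h$ then has positive real part in the disc, so $|h|^{1/2}\le\sqrt2\operatorname{Re}h^{1/2}$. The mean value property gives $\|h\|_{1/2,1}\le2\sum v_a$.

Nodes with $|\lambda|>1$ reduce to this case through the identity
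$$
\frac1{1-z\lambda}=1-\overline{\big(1-z/\bar\lambda\big)^{-1}},\qquad |z|=1 .
$$
Splitting complex coefficients into four nonnegative parts, and using subadditivity of the square root, proves the scalar case.

For vectors, apply the scalar case to $\langle v_a,g\rangle$, where $g$ is a standard complex Gaussian vector. Take square roots and then expectations. The quantity $\mathbb E|\langle x,g\rangle|^{1/2}$ is an absolute constant times $|x|^{1/2}$, while $\mathbb E(\sum|\langle v_a,g\rangle|)^{1/2}\le(\sum|v_a|)^{1/2}$. ∎

**Lemma 4.3.** *Let $h$ be a rational function with no poles on $|z|=1$ and at most $n$ poles in $|z|>1$, counted with multiplicity. Suppose that $\|h\|_{p,r}\le Jr^{-d}$ for all $r>1$, where $J\ge1$ and $p,d>0$. Then*
$$
\max_{|z|=1}|1-h(z)|\ge\tfrac12\,(2e^{1/p}J)^{-n/d}.
$$

*Proof.* Let $g=1-h$ and $\epsilon=\max_{|z|=1}|g|$. The hypothesis gives $g(\infty)=1$, so $\epsilon>0$. We may assume $\epsilon<1/2$. Put
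$$
H=\log\frac1{2\epsilon},\qquad \Omega=\{z:|z|>1,\ \epsilon<|g(z)|<1/2\}.
$$
If $|v|>\epsilon$, then $g-v$ has winding number zero along the unit circle. By the argument principle, $g$ takes the value $v$ at most $n$ times in $|z|>1$. Changing variables in the area integral gives
$$
\iint_\Omega|g'/g|^2\le n\iint_{\epsilon<|v|<1/2}|v|^{-2}=2\pi nH. \tag{4.1}
$$

Let $\tau(\theta)$ be the smallest $t>0$ with $|g(e^{t+\mathrm i\theta})|\ge1/2$. If $\tau(\theta)>t$, then $|h(e^{t+\mathrm i\theta})|>1/2$. By Markov's inequality, such angles have normalized measure at most $\min\{1,(2Je^{-dt})^p\}$. Integrating over $t$ shows that the mean $\bar\tau$ of $\tau$ satisfies
$$
\bar\tau\le\frac{\log(2J)+1/p}{d}. \tag{4.2}
$$

Along the ray with angle $\theta$, the function $\log|g|$ increases by $H$ within $\Omega$ before the radius exceeds $e^{\tau(\theta)}$. The Cauchy–Schwarz inequality gives
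$$
H^2\le\tau(\theta)\int_1^\infty\mathbf 1_\Omega\,|g'/g|^2\,r\,dr .
$$
Divide by $\tau(\theta)$ and average over $\theta$. Jensen's inequality and (4.1) yield $H^2/\bar\tau\le nH$. Together with (4.2), this is the assertion. ∎

*Proof of Theorem 4.1.* Take $b=e_1$ and $u^0=0$. The exact solution is $(1,z,\dots,z^{N-1})^\top$. Hence $h(z)=u^k_N(z)/z^{N-1}$ satisfies $|1-h|\le E_k$ on the unit circle. The vector $u^k(z)\prod_l\det(I-z\Lambda_l)$ is a polynomial, so $h$ has no poles on the circle and at most $kM$ outside it.

In each case we construct functions $\psi_l\ge1$ such that
$$
|u^k_N(z)|\le r^{k-1}\psi_1(z)\cdots\psi_k(z),\qquad r=|z|>1. \tag{4.3}
$$
Hölder's inequality then gives
$$
\|h\|_{1/(2k),r}\le r^{k-N}\prod_{l=1}^k\|\psi_l\|_{1/2,r}. \tag{4.4}
$$

*(a)* Let $\Pi_l$ be the orthogonal projector whose kernel is $\ker(\Lambda_lX_l-X_lB)$. Its rank is at most $\nu$. For $y$ in this kernel we have $X_lK(z)y=(I-z\Lambda_l)X_ly$, and hence $Q_lKy=Y_lX_ly$. Therefore
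$$
u^l=S_lu^{l-1}+Q_l(z)\big(e_1-\Pi_lu^{l-1}+zB\Pi_lu^{l-1}\big),\qquad S_l=I-Y_lX_l(I-\Pi_l). \tag{4.5}
$$
The matrix $S_l$ does not depend on $z$, and $\|S_l\|_2\le2\kappa$. Define the constant matrices
$$
W_k=e_N^\top,\qquad W_{l-1}=\begin{bmatrix}W_lS_l/(4\kappa)\\ \Pi_l/(2\sqrt\nu)\end{bmatrix},\qquad G_l=\begin{bmatrix}e_1&\Pi_l&B\Pi_l\end{bmatrix}.
$$
Their Frobenius norms satisfy $\|W_l\|_F\le1$ and $\|G_l\|_F\le\sqrt{3\nu}$.

Put $\varphi_l(z)=\|W_lQ_l(z)G_l\|_F$. The coefficient of $(1-z\lambda_a)^{-1}$ in $W_lQ_lG_l$ is the product of column $a$ of $W_lY_l$ and row $a$ of $X_lG_l$. Lemma 4.2 and the Cauchy–Schwarz inequality give
$$
\|\varphi_l\|_{1/2,r}\le c_0\|W_lY_l\|_F\|X_lG_l\|_F\le c_0\kappa\sqrt{3\nu}.
$$
By (4.5), the numbers $a_l=|W_lu^l|$ satisfy
$$
a_0=0,\qquad a_l\le4\kappa\,a_{l-1}+\varphi_l\,(1+4r\sqrt\nu\,a_{l-1}).
$$
With $\psi_l=5(\kappa+\sqrt\nu\,\varphi_l)$, induction gives $a_l\le r^{l-1}\psi_1\cdots\psi_l$, and thus (4.3). Moreover, $\|\psi_l\|_{1/2,r}\le c_1\nu\kappa$ with an absolute constant $c_1$. By (4.4), Lemma 4.3 applies with $n=kM$, $p=1/(2k)$, $d=N-k$ and $J=(c_1\nu\kappa)^k$. This proves (a).

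*(b)* Put $z_1=z/r$ and $z_2=z/r^2$, both of which lie in the closed unit disc. Each $t_a$ is an affine function divided by $1-z\lambda_a$, so
$$
t_a(z)=t_a(z_1)+\big(t_a(z_1)-t_a(z_2)\big)\Big(\frac1r+\frac{r-1/r}{1-z\lambda_a}\Big).
$$
Now let $\varphi_l(z)=(\sum_a|1-z\lambda_a|^{-2})^{1/2}$. Summing over $a$, and using the Cauchy–Schwarz inequality and $r-1/r\le2r\log r$, we obtain
$$
\|T_l(z)\|_\infty\le1+3\sigma+4\sigma r\varphi_l\log r\le4\sigma r(1+\varphi_l\log r).
$$

For the source term, write $e_1=K(z_1)y$ with $y=(1,z_1,\dots,z_1^{N-1})^\top$. With this $y$, the $n$th entry of $Q_l(z)e_1$ is
$$
\sum_at_a(z_1)\Big(\frac1r+\frac{1-1/r}{1-z\lambda_a}\Big).
$$
Hence $\|Q_l(z)e_1\|_\infty\le\sigma(1+\varphi_l\log r)$. Since $u^l=T_lu^{l-1}+Q_le_1$, induction gives (4.3) with $\psi_l=5\sigma(1+\varphi_l\log r)$.

Lemma 4.2 with $v_a=e_a$ shows that $\|\varphi_l\|_{1/2,r}\le c_0M$. Consequently, for an absolute constant $c_2$,
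$$
\|\psi_l\|_{1/2,r}\le c_2\sigma(1+M\log r)\le c_2\sigma(1+k\mu/\delta)\,r^{\delta(N-k)/k}.
$$
Now (4.4) and Lemma 4.3, with $d=(1-\delta)(N-k)$, prove (b). ∎

The windowed sweeps are admissible in both parts of the theorem.

**Proposition 4.4.** *For one-step methods, the sweeps of Section 3 have defect at most $2$ and sensitivity at most $3\gamma\eta^{1-L}$.*

*Proof.* Write $m=m_{l-1}$ and $\pi=\pi_{l-1}$. If $f_N=0$ and the coefficient of $\zeta^m$ in $f/\pi$ vanishes, then $[(Bf)/\pi]_{>m}=\zeta[f/\pi]_{>m}$. Thus $X_lBf=\Lambda_lX_lf$ on a subspace of codimension at most two.

Now let $f=K(z)y$ with $|z|\le1$ and $\|y\|_\infty\le1$, and put $\tilde y=y/\pi$. Then
$$
s_l=(1-z\zeta)[\tilde y]_{>m}-z\tilde y_m\zeta^{m+1}+zy_N[\zeta^{N+1}/\pi]_{>m}.
$$
Hence $s_l/(1-z\zeta)=\sum_{n>m}\chi_n\zeta^n$ with $|\chi_n|\le3(1-\beta)^{1-l}$. Setting $\chi_n=0$ for $n\le m$, the coefficients of $x_l$ are $(x_l)_n=\sum_{j\ge0}\beta_l^j\chi_{n+jM}$. It follows that
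$$
|(x_l)_n|\le3(1-\beta)^{-l},\qquad \eta^n|(x_l)_n|\le3(1-\beta)^{-l}\eta^{m+1}.
$$
The first inequality gives $|\sum_at_a|\le3\gamma$. The second, with Parseval's identity, gives
$$
\Big(\sum_a|x_l(\lambda_a)|^2\Big)^{1/2}\le3M(1-\beta)^{-l}\eta^{m+1}.
$$
Since $|(Y_l)_{na}|\le(1+\beta)^{l-1}\eta^{-m_l}/M$, we conclude that $(\sum_a|t_a|^2)^{1/2}\le3\gamma\eta^{1-L}$. ∎

**Corollary 4.5.** *Let $N=kL$ with $L\ge2$, and let $M\ge L$. For fixed $k,N,M$, the infimum of $E_k$ over all sweeps with condition number at most $\kappa$ is*
$$
\Theta\big(\kappa^{-k^2M/(N-k)}\big)\qquad(\kappa\to\infty).
$$
*If $M\ge N$ and the sweeps are restricted to defect at most $2$, then for every $\kappa>1$,*
$$
\tfrac12\,(2c\kappa)^{-k^2\mu}\le\inf E_k\le\frac1{\kappa^{k^2\mu}-1},\qquad \mu=\frac{M}{N-k}.
$$

*Proof.* The lower bounds are Theorem 4.1(a) with $\nu=N$ and $\nu=2$. In Theorem 3.1 we have $\varepsilon=\eta^{kM}=(\eta^{1-L})^{-k^2\mu}$. If $M\ge N$, choose $\eta^{1-L}=\kappa$. Otherwise choose $\eta^{1-L}=\kappa/2$, and note that $\gamma\le2$ for large $\kappa$. ∎

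**Remark 4.1.** For $k=1$ and $M=N$, the optimal order is $\kappa^{-N/(N-1)}$, which $C(\alpha)$ attains. The estimate of [15] thus has the optimal order for a single iteration. Repeating that iteration is not optimal for any $k\ge2$ covered by the corollary.

## 5. Conclusion and discussion

Stability alone allows much faster convergence than the $\alpha$-circulant iteration delivers at the same conditioning. For long time grids and condition number $1/\alpha$, a fixed modification of rank $w-1$ can reach the factor $\alpha^w$, and $k$ general sweeps with $N$ solves each can reach $\alpha^{k^2}$. Theorem 2.3 and Corollary 4.5 give the precise sense in which these exponents cannot be improved.

Three issues remain. The first is rounding error. Our convergence results hold in exact arithmetic, with the condition number or the sensitivity as the measure of numerical stability, and we report no floating-point experiments. The iteration of Section 2 has a nilpotent transient that may be sensitive to perturbations, and we have not estimated how $c_w$ grows with $w$. The method of Section 3 needs $k$ in advance. Its later sweeps do not correct the rounding errors of earlier ones, so removing those errors would require a restart.

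The second issue is the best exponent after $k$ iterations with one fixed preconditioner $I-C\otimes R$. For large $N$, our results place it between $\lfloor(k+1)^2/4\rfloor$ and $k^2$. We do not know its exact value.

The third issue is the scope of the lower bounds. They use the whole unit circle, as is appropriate for wave problems with a nondissipative integrator, and they concern coefficients chosen independently of the problem. They do not cover Krylov acceleration or methods tailored to a parabolic spectrum.
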